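\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumitem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\M}{{\mathbb R}^{N\times n}}
\newcommand{\Id}{{\mathbb I}}
\newcommand{\Om}{\overline{\Omega}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{basicass}{Basic Assumptions}
\newtheorem*{structass}{Structure Assumptions}
\numberwithin{equation}{section}

\begin{document}
\title{Isotropic multiple integrals with no growth from above:
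avoidance of the Lavrentiev gap under state constraints,
and lower semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords.} Lavrentiev gap, state constraint, isotropy,
quasiconvexity, reparametrization, extended valued, non-standard growth

\begin{abstract}
Let $F(u):=\int_\Omega L(x,u,\nabla u)\,dx$ be a non-negative functional on
$W^{1,p}(\Omega;\R^N)$, where $\Omega\subset\R^n$ and $p>n\ge2$. We show that
isotropy in the gradient variable, in a suitable quantitative form, can replace
both convexity and growth conditions from above. The condition is satisfied by
every non-negative, isotropic, rank-one convex polynomial, whatever its degree,
and by many Lagrangians that grow exponentially, take the value $+\infty$ or are
merely Borel in the state variable.

Under this condition we approximate maps of finite energy, in norm and in energy,
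by Lipschitz reparametrizations of themselves. The Lavrentiev gap is thus excluded
for every state constraint $u(x)\in\mathcal S$, on star-shaped domains if the
boundary values are free and, under a condition near the boundary, for the
Dirichlet problem. We also prove that quasiconvexity implies weak lower
semicontinuity in $W^{1,p}$ for real valued Lagrangians of this class, and obtain
the relaxation formula. The proofs rest on a change of variables that contracts all
directions by a prescribed $L^p$ factor and has Lipschitz constant arbitrarily
close to~$1$.
\end{abstract}

\section{Introduction}
We are concerned with the multiple, vectorial integral
\[F(u)=\int_\Omega L(x,u(x),\nabla u(x))\,dx,\qquad u\in W^{1,p}(\Omega;\R^N),\]
where $\Omega\subset\R^n$ and the {\em Lagrangian} $L(x,y,\xi)$ takes values in
$[0,+\infty]$. The competitors may be subject to a boundary condition and to a
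{\em state constraint} $u(x)\in\mathcal S$. One speaks of the Lavrentiev
phenomenon when the infimum of the {\em energy} $F$ cannot be approached by
Lipschitz competitors.

For $n=1$ there is a general principle, due to Alberti and Serra Cassano
\cite{ASC}: an autonomous, locally bounded Lagrangian has no gap, no matter how
fast it grows. Cellina, Ferriero and Marchini \cite{CFM} and Mariconda \cite{M}
build the approximations by running along the given curve more slowly where its
speed is large. Such a {\em reparametrization} respects every state constraint. In
\cite{M} it converges in norm, and applies to Borel, extended valued Lagrangians
that are radially convex in the velocity. Keeping both end points fixed requires an
additional hypothesis, since the lost time must be recovered somewhere.

For $n\ge2$ the results without growth conditions mostly concern {\em scalar}
problems \cite{BMT,B,BBCLM,BMT2} or Lagrangians that are {\em convex} in the
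gradient \cite{KRS}; see also \cite{HO} for integrands depending on $x$ and
$|\nabla u|$ with $p>n$. Convolutions and truncations, the usual tools, preserve
neither a non-convex state constraint nor the integrability of a high power of a
minor of $\nabla u$. In the vectorial non-convex case a gap may occur even among
continuous maps \cite{FHM}. As for state constraints, the density theorem of
Haj\l asz and Schikorra \cite{HS} concerns the norm of $W^{1,p}$ and requires that
$\mathcal S$ be Lipschitz $(n-1)$-connected.

The existence theory meets the same obstacle. Quasiconvexity yields the weak lower
semicontinuity of $F$ in $W^{1,p}$ when $L\le C(1+|\xi|^p)$ \cite{Morrey,AF}. If
one only has $L\le C(1+|\xi|^q)$, the theory initiated by Marcellini \cite{Mar}
needs $q$ to be close to $p$, the natural threshold being $np/(n-1)$
\cite{FM,GK}. Other results assume the stronger $W^{1,p}$-quasiconvexity of Ball
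and Murat \cite{BM}, together with two-sided bounds by a model integrand or
similar structural inequalities \cite{Man,AM}.

Comparing this situation with \cite{M} suggests three questions.
\begin{enumerate}
\item Is there, for $n\ge2$, a change of variables that slows a map down in all
directions where its energy is large, and hardly speeds it up anywhere?
\item Which property of $L$ should replace radial convexity, in order to exclude
the gap with arbitrary state constraints and arbitrary growth?
\item Does the same property remove the growth condition from the lower
semicontinuity theorem?
\end{enumerate}
We answer them for $p>n$. Theorem~\ref{thm:change} provides the change of
variables. The property in Question 2 is a quantitative form of {\em isotropy},
that is, of the invariance $L(x,y,\xi O)=L(x,y,\xi)$ for $O\in O(n)$; the result is
Theorem~\ref{thm:gap}. Theorem~\ref{thm:lsc} gives a positive answer to Question 3.
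Here is a special case.
\begin{quote}
{\em Let $W\ge0$ be an isotropic quasiconvex polynomial, of any degree, and let
$p>n$. Then $\int_\Omega W(\nabla u)\,dx$ is sequentially weakly lower
semicontinuous on $W^{1,p}(\Omega;\R^N)$, and it has no Lavrentiev gap, whatever
the Lipschitz boundary datum and the set $\mathcal S\subset\R^N$.}
\end{quote}
To our knowledge this is new even for $\mathcal S=\R^N$. The examples in
\S\ref{sect:examples} show that the result on the gap fails for $p\le n$, and that
radial convexity is no longer sufficient. They also show that the distinction
between one and two end points made in \cite{M} persists, as a distinction between
free and prescribed boundary values.

\section{Notation and basic assumptions}
\subsection{Basic Assumptions}
\begin{basicass} The following are in force unless otherwise stated.
\begin{itemize}
\item $n\ge2$, $N\ge1$ and $n<p<+\infty$;
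\item $\Omega\subset\R^n$ is a bounded open set with Lipschitz boundary;
\item $L:\Om\times\R^N\times\M\to[0,+\infty]$ is Borel.
\end{itemize}
\end{basicass}
Sobolev maps are identified with their continuous representatives.

\subsection{Notation}
\begin{itemize}
\item $|E|$ is the Lebesgue measure of $E$, and $d_U:=\dist(\cdot,\R^n\setminus U)$;
\item $\|\xi\|$ is the operator norm of a matrix, $\Id$ is the identity matrix and
$\sigma(A)$ is the least singular value of $A\in\R^{n\times n}$;
\item $\mathcal A:=\{A\in\R^{n\times n}:\ \|A\|\le1,\ \det A>0\}$;
\item $W:\M\to[0,+\infty]$ is \textbf{isotropic} if $W(\xi O)=W(\xi)$ for all
$O\in O(n)$, and \textbf{rank-one convex} if it is convex on the lines whose
direction has rank one;
\item a continuous $W:\M\to\R$ is \textbf{quasiconvex} if
$\int_{\R^n}(W(\xi+\nabla v)-W(\xi))\,dx\ge0$ for every $\xi$ and every Lipschitz
$v$ with compact support. Such a function is rank-one convex \cite{D}.
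\end{itemize}

\subsection{Two variational problems and the Lavrentiev gap}
Let $\mathcal S$ be any subset of $\R^N$ and let $\phi:\partial\Omega\to\R^N$ be
Lipschitz. Problem $(\mathcal P^{\mathcal S})$ is the minimization of $F$ among the
$u\in W^{1,p}(\Omega;\R^N)$ with $u(\Om)\subset\mathcal S$. In Problem
$(\mathcal P^{\mathcal S}_\phi)$ we require in addition that $u=\phi$ on
$\partial\Omega$. We adopt the terminology of \cite{M}.
\begin{definition}
Let $u$ be admissible for one of these problems, with $F(u)<+\infty$. There is
\textbf{no Lavrentiev gap at $u$} if there are admissible Lipschitz maps $u_k$ with
\begin{equation}\label{eq:nogap}
u_k\to u\ \text{ in }W^{1,p}(\Omega;\R^N),\qquad
\limsup_{k\to+\infty}F(u_k)\le F(u).
\end{equation}
The \textbf{Lavrentiev phenomenon} does not occur if the infimum of the problem is
unchanged when it is restricted to Lipschitz maps.
\end{definition}
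If $L(x,\cdot,\cdot)$ is lower semicontinuous, \eqref{eq:nogap} and Fatou's lemma
give $F(u_k)\to F(u)$.

\subsection{Structure assumptions}
\begin{structass}\phantom{A}
\begin{itemize}[leftmargin=3.5em]
\item[(Iso)] For each compact $K\subset\R^N$ there is $\kappa$ such that, for
$x,x'\in\Om$, $y\in K$, $\xi\in\M$ and $A\in\mathcal A$,
\[L(x',y,\xi A)\le\kappa\Big(\|A\|^p\big(L(x,y,\xi)+\|\xi\|^p\big)+1\Big).\]
\item[(Usc)] If $L(x,y,\xi)<+\infty$ and $0<r\le1$, then
\[\limsup_{x'\to x,\ \mathcal A\ni A\to r\Id}L(x',y,\xi A)\le L(x,y,r\xi).\]
\end{itemize}
\end{structass}
Neither condition compares two different values of $y$, or bounds the growth of
$L$. Every continuous Lagrangian satisfies (Usc). The next result explains the name
of the first condition.

\begin{proposition}\label{prop:iso}
Let $W:\M\to[0,+\infty]$ be isotropic and rank-one convex, with $W(0)<+\infty$.
Then $W$ satisfies (Usc), and (Iso) is equivalent to
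\begin{equation}\tag{Rad}
W(r\xi)\le\kappa\big(r^p(W(\xi)+\|\xi\|^p)+1\big)\qquad(0<r\le1).
\end{equation}
Condition (Rad) holds in each of the following cases.
\begin{itemize}
\item[a)] $W$ is a polynomial. Then also $W(2\xi)\le\kappa W(\xi)$, and $\kappa$
depends on $W$ only through bounds on its degree and coefficients.
\item[b)] $W=V^q$, where $q\ge p$ and $V\ge0$ is isotropic and rank-one convex. This
includes the case where $W$ takes only the values $0$ and $+\infty$.
\item[c)] $W=W_0+\sum_{k\ge1}W_k$, where $0\le W_0\le C(\|\xi\|^p+1)$ and each
$W_k\ge0$, $k\ge1$, is positively homogeneous of degree at least $p$.
\end{itemize}
\end{proposition}
\begin{proof}
For $O\in O(n)$ the function $s\mapsto W(\xi O\,{\rm diag}(s))$ is separately convex
and equals $W(\xi)$ at the vertices of $[-1,1]^n$. By the singular value
decomposition,
\begin{equation}\label{eq:mono}
W(\xi A)\le W(\xi)\quad\text{whenever }\|A\|\le1.
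\end{equation}
This gives (Usc) for $r=1$. If $W(\xi)<+\infty$, then $A\mapsto W(\xi A)$ is finite
and separately convex on $\{\|A\|<1\}$, hence continuous there; this gives (Usc) for
$r<1$. By \eqref{eq:mono} we have $W(\xi A)\le W(\|A\|\xi)$, so that (Rad) implies
(Iso). The converse is the case $A=r\Id$.

a) Write $W(s\xi)=\sum_ks^kP_k(\xi)$ with $P_k$ homogeneous of degree $k$. This
polynomial in $s$ is bounded by $W(\xi)$ on $[-1,1]$, so $|P_k(\xi)|\le CW(\xi)$. The
bound on $W(2\xi)$ follows. To get (Rad), use this estimate for $k\ge p$, and
$|P_k(r\xi)|\le C(r^p\|\xi\|^p+1)$ for $k<p$.

b) Separate convexity on $[0,1]^n$ and \eqref{eq:mono} yield
\[V(r\xi)\le(1-(1-r)^n)V(\xi)+V(0)\le nrV(\xi)+V(0),\]
and we raise this to the power $q$. Case c) is immediate.
\end{proof}

\begin{example}\label{ex:class}
The Structure Assumptions are stable under sums. They are also stable under
multiplication by a Borel function $\Psi(x,y)>0$, continuous in $x$, such that
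$\Psi$ and $1/\Psi$ are bounded on bounded sets. Let $\xi^i$ be the rows of $\xi$
and $\wedge_k\xi$ the vector of its $k\times k$ minors. The assumptions hold for
\[\sum_{i=1}^N|\xi^i|^{q_i(y)},\qquad a(y)\,|{\wedge_k\xi}|^q,\qquad
\exp|{\wedge_k\xi}|,\qquad |\xi^1|^q|\xi^2|^q,\]
where $q\ge p$ and $q_i\ge1$, $a\ge0$ are arbitrary Borel functions. The last
integrand is not rank-one convex, but (Iso) is immediate for it. One may add a
constraint such as $|{\wedge_k\xi}|\le a(y)$ or $\rank\xi\le k$, by setting
$L=+\infty$ where it fails. Finally, (Iso) only depends on $L+\|\xi\|^p+1$ up to
bounded factors, so that no exact symmetry is needed.
\end{example}

\section{Non-occurrence of the gap and lower semicontinuity}
\subsection{Non-occurrence of the Lavrentiev gap}
In the next statement $c_\Omega$ is a constant depending only on $\Omega$, defined
in \S\ref{sect:proofgap}.
\begin{theorem}[\textbf{Non-occurrence of the gap}]\label{thm:gap}
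Let $L$ satisfy (Iso) and (Usc), and let $u\in W^{1,p}(\Omega;\R^N)$ with
$F(u)<+\infty$ and $u(\Om)\subset\mathcal S$.
\begin{enumerate}[leftmargin=*]
\item Assume that $\Omega$ is strictly star-shaped: up to a translation,
$r\Om\subset\Omega$ for $0<r<1$. Then there is \textbf{no Lavrentiev gap} at $u$ for
$(\mathcal P^{\mathcal S})$. One can take $u_k=u\circ\chi_k$, with
$\chi_k:\Om\to\Omega$ injective and $1$-Lipschitz.
\item Assume that $\phi:=u|_{\partial\Omega}$ is Lipschitz and that
\begin{itemize}[leftmargin=3em]
\item[(L$_u$)] for some $\theta>1$ and some open $\mathcal N\supset\partial\Omega$,
$L(x,u,\theta\nabla u)\in L^1(\mathcal N\cap\Omega)$;
\item[(B$_\phi$)] $L$ is bounded on
$\Om\times\phi(\partial\Omega)\times\{\|\xi\|\le c_\Omega\Lip(\phi)\}$.
\end{itemize}
Then there is \textbf{no Lavrentiev gap} at $u$ for
$(\mathcal P^{\mathcal S}_\phi)$. One can take $u_k=u\circ\chi_k$, with
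$\chi_k:\Om\to\Om$ Lipschitz and equal to the identity on $\partial\Omega$.
\item Assume that $\phi:=u|_{\partial\Omega}$ is Lipschitz, that $L$ is real valued,
continuous and independent of $y$, and that $\mathcal S$ is convex. Then there is
\textbf{no Lavrentiev gap} at $u$ for $(\mathcal P^{\mathcal S}_\phi)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\textbf{Non-occurrence of the phenomenon}]\label{coro:poly}
Let $L(x,y,\xi)=\Psi(x,y)W(y,\xi)$, with $\Psi$ as in Example~\ref{ex:class}. Suppose
that each $W(y,\cdot)$ is a non-negative, isotropic, rank-one convex polynomial,
with degree bounded in $y$ and with locally bounded Borel coefficients. Then, for
all $\mathcal S$ and $\phi$, Problem $(\mathcal P^{\mathcal S}_\phi)$ has no gap at
any admissible map of finite energy. In particular the Lavrentiev phenomenon does
not occur.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:iso} gives (Iso), (Usc) and (L$_u$) with $\theta=2$.
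Hypothesis (B$_\phi$) holds since $L$ is bounded on bounded sets.
\end{proof}

\subsection{Lower semicontinuity and relaxation}
\begin{theorem}[\textbf{Lower semicontinuity without growth from above}]
\label{thm:lsc}
Let $L$ be real valued and continuous in $(y,\xi)$. Assume that, for a.e.\ $x$ and
all $y$, the function $W=L(x,y,\cdot)$ is quasiconvex and satisfies (Iso), with a
constant that may depend on $(x,y)$. Then $F$ is sequentially weakly lower
semicontinuous on $W^{1,p}(\Omega;\R^N)$.
\end{theorem}
If moreover $L\ge c\|\xi\|^p-C$ with $c>0$ and $\mathcal S$ is closed, the direct
method gives a minimizer for $(\mathcal P^{\mathcal S}_\phi)$ whenever its infimum
is finite.

\begin{corollary}[\textbf{Relaxation}]\label{coro:relax}
Let $W:\M\to[0,+\infty[$ be continuous, with $W\ge c\|\xi\|^p-C$ for some $c>0$, and
satisfy (Iso). Let $QW$ be the largest quasiconvex function below $W$. Then, for
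every $u\in W^{1,p}(\Omega;\R^N)$ with Lipschitz trace,
\[\int_\Omega QW(\nabla u)\,dx=\inf\Big\{\liminf_{k\to+\infty}
\int_\Omega W(\nabla u_k)\,dx:\ u_k\rightharpoonup u\text{ in }W^{1,p}\Big\}.\]
The infimum is unchanged if the $u_k$ are required to be Lipschitz and equal to $u$
on $\partial\Omega$.
\end{corollary}
\begin{proof}
By coercivity, $QW(\xi A)\le W(\xi A)\le\kappa'(\|A\|^pW(\xi)+1)$ for
$A\in\mathcal A$. The left-hand side is quasiconvex in $\xi$, so $W$ may be replaced
by $QW$ on the right. Thus $QW$ satisfies (Iso), and Theorem~\ref{thm:lsc} gives the
inequality ``$\le$''.

For the converse, by coercivity it suffices to find admissible Lipschitz maps that
converge uniformly, with the right bound on the energy. Claim 3 of
Theorem~\ref{thm:gap}, applied to $QW$, reduces this to the case of a Lipschitz $u$.
That case is classical and needs no growth condition. One approximates $u$ in
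$W^{1,p}$ by equi-Lipschitz maps with the same trace that are piecewise affine
outside sets of small measure \cite[Ch.~X]{ET}. On each affine piece $T$ one uses
Dacorogna's formula
$|T|\,QW(\xi)=\inf\{\int_TW(\xi+\nabla v):v\in W_0^{1,\infty}(T;\R^N)\}$, in which $v$
may be taken uniformly small \cite[Ch.~6 and 9]{D}.
\end{proof}

\subsection{The change of variables}
\begin{theorem}[\textbf{Almost short changes of variables}]\label{thm:change}
For each $\varepsilon>0$ there is $C=C(n,p,\varepsilon)$ with the following property.
Let $w:\R^n\to[1,+\infty[$ be Borel, with $\{w>1\}$ bounded and
$\mathcal I:=\int_{\{w>1\}}w^p\,dx<+\infty$. Then there are a
$(1+\varepsilon)$-Lipschitz homeomorphism $\psi$ of $\R^n$ and an open set $Z$ such
that:
\begin{enumerate}[leftmargin=*]
\item $\psi^{-1}$ maps null sets to null sets and, for a.e.\ $x$,
\[w(\psi(x))\,\|D\psi(x)\|\le1+\varepsilon,\qquad\det D\psi(x)>0.\]
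\item $\psi=\id$ outside $Z$, $|Z|\le C\mathcal I$, and
\[|\psi(x)-x|+\dist(x,\{w>1\})\le C\mathcal I^{1/n}\quad\text{for }x\in Z.\]
\item Let $\mathcal O$ be open and $u\in W^{1,p}_{\rm loc}(\mathcal O;\R^N)$, with
$\|\nabla u\|/w$ essentially bounded. Then $u\circ\psi$ is locally Lipschitz on
$\psi^{-1}(\mathcal O)$, with gradient $\nabla u(\psi)D\psi$ a.e.
\end{enumerate}
\end{theorem}
\begin{remark}
For $n=1$ one solves $(\psi^{-1})'=w$; with $w=\max\{1,|u'|/\lambda\}$ this is the
change of time used in \cite{M}. For $n\ge2$ and the same weight, $u\circ\psi$ is a
Lipschitz truncation in the sense of Acerbi and Fusco \cite{AF} that has the same
range as $u$. For our purposes the constant $1+\varepsilon$ is essential. A fixed
larger constant would be of no use for exponential or extended valued Lagrangians,
for which $F(u)<+\infty$ gives no information on $L(x,u,2\nabla u)$.
\end{remark}

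\section{Proof of the main results}
We begin with Theorem~\ref{thm:change}. The task is to find a diffeomorphism $h$,
playing the role of $\psi^{-1}$, that expands a thin set in all directions and
compresses almost nothing. There are three points.
\begin{itemize}
\item Adding the gradient of a convex function stretches a thin set in {\em one}
direction and compresses nothing (Lemma~\ref{lemma:field}).
\item Repeating this may always stretch the same direction, as happens for a thin
strip. A small rotation, made inside the region already stretched, forces a new
direction to appear at most points (Lemma~\ref{lemma:stage}).
\item After a fixed number of stages, all directions are stretched by almost the
same factor $\lambda$. The $p$-energy is then multiplied by about $\lambda^{n-p}$
(Lemma~\ref{lemma:half}).
\end{itemize}
The use of successive perturbations at separated scales goes back to Nash
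\cite{Nash}.

\subsection{A fundamental Lemma}
In this subsection $c,C>0$ depend only on $n$. Lipschitz maps that stretch a small
set in one direction are familiar from \cite{ACP,FK,DM}, and the Brenier map is used
for a dual estimate in \cite{Serre}. We obtain the version we need by applying the
Lasry--Lions regularization \cite{LL} to a Brenier potential.

\begin{lemma}\label{lemma:field}
Let $V\neq\emptyset$ be bounded and open, $K\subset V$ compact and $0<\tau\le1$. There
are $v\in C^1(\R^n;\R^n)$, of class $C^2$ in $V$, and a continuous field $\Sigma$ of
symmetric matrices such that
\begin{gather*}
|v|\le C|V|^{1/n},\qquad0\le\Sigma\le\Id,\qquad
\|Dv-\Sigma\|\le C\tau\quad\text{on }\R^n,\\
\tr\Sigma\ge1\ \text{ on }K,\qquad|D^2v|\le\frac{C}{\tau d_V}\ \text{ on }V.
\end{gather*}
\end{lemma}
\begin{proof}
Let $B_r$ be the ball centered at $0$ with $|B_r|=|V|$. By \cite{Br} there is a
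convex, $r$-Lipschitz $\varphi_0:\R^n\to\R$ whose gradient pushes the Lebesgue measure
on $V$ to that on $B_r$. By \cite[Theorem 4.4]{Mc}, its Alexandrov Hessian satisfies
$\det D^2\varphi_0=1$ a.e.\ in $V$. Set
\[\varphi_1(y):=\max_z\big(\varphi_0(z)-\tfrac12|z-y|^2\big),\qquad
\varphi(x):=\min_y\big(\varphi_1(y)+\tfrac12|x-y|^2\big).\]
The substitution $z=y+z'$ shows that $\varphi_1$ is convex and $r$-Lipschitz. Its
Moreau envelope $\varphi$ is then convex and $r$-Lipschitz, with a $1$-Lipschitz
gradient. Moreover $\varphi\ge\varphi_0$.

We claim that $\|D^2\varphi\|=1$ a.e.\ in $V$. Let $x\in V$ be a point where
$\varphi$ and $\varphi_0$ have second order expansions and $\det D^2\varphi_0(x)=1$,
and suppose that $\|D^2\varphi(x)\|<1$. Let $y$ attain the minimum in $\varphi(x)$ and
put $q(z):=\varphi_1(y)+\frac12|z-y|^2$. The function $q-\varphi$ is convex and
non-negative, and it vanishes at $x$ with a positive definite Hessian. Hence it
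vanishes only at $x$. If $z$ attains the maximum in $\varphi_1(y)$, then
$q(z)=\varphi_0(z)\le\varphi(z)\le q(z)$. Thus $z=x$ and $\varphi_0(x)=\varphi(x)$. It
follows that $0\le D^2\varphi_0(x)\le D^2\varphi(x)$, which contradicts
$\det D^2\varphi_0(x)=1$.

Let $\rho$ be an even mollifier supported in the unit ball, and let $v_0$ be the
mollification of $\nabla\varphi$ at a scale $s_0<\frac12\min_Kd_V$. Then $|v_0|\le r$,
$Dv_0$ is symmetric, $0\le Dv_0\le\Id$, and $\tr Dv_0\ge1$ where $d_V>s_0$. Let
$\Delta\in C^\infty(V)$ be a regularized distance \cite[Ch.~VI, Theorem 2]{Stein},
\[c\,d_V\le\Delta\le\tfrac12d_V,\qquad|\nabla\Delta|\le C,\qquad
|D^2\Delta|\le C/d_V,\]
extended by $0$ outside $V$. With $s:=\tau\Delta$ define
\[v(x):=\int v_0(x+s(x)z)\rho(z)\,dz,\qquad
\Sigma(x):=\int Dv_0(x+s(x)z)\rho(z)\,dz.\]
In $V$ we have $Dv=\Sigma+T\otimes\nabla s$, where
$T(x):=\int Dv_0(x+s(x)z)z\,\rho(z)\,dz$. Since $\rho$ is even, the continuous field
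$T$ vanishes outside $V$, and $v-v_0=O(s^2)$. Therefore $v\in C^1(\R^n;\R^n)$, with
$Dv=\Sigma$ outside $V$. Taking $x+s(x)z$ as the variable of integration and
differentiating the kernel, we get $|D\Sigma|+|DT|\le C/s$ in $V$. All the assertions
follow.
\end{proof}

\begin{lemma}[\textbf{One stage}]\label{lemma:stage}
There is $\eta_0=\eta_0(n)>0$ with the following property. Let $0<\eta\le\eta_0$,
$\lambda\ge1$ and $\Lambda:=(\lambda/\eta)^2$. Let $K\subset U'\subset U$, with $K$
compact and $U',U$ bounded and open, and assume that
\begin{equation}\label{eq:thin}
|U'\cap B|\le\Lambda^{-4n}|B|\quad\text{for every open ball }B\not\subset U.
\end{equation}
Let $h\in C^1(\R^n;\R^n)$ be of class $C^2$ in $U$, with
\begin{equation}\label{eq:hyp}
\det Dh>0,\quad\sigma(Dh)\ge\tfrac12,\quad\|Dh\|\le\Lambda\ \text{ on }\R^n,\qquad
|D^2h|\le\Lambda/d_U\ \text{ on }U.
\end{equation}
Let $\mu$ be a finite Borel measure on $K$. Then there are $h'\in C^1(\R^n;\R^n)$,
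equal to $h$ outside $U$, and a Borel set $K_0\subset K$ with
$\mu(K_0)\le C\eta\,\mu(K)$, such that:
\begin{itemize}
\item[a)] on $\R^n$ we have $\det Dh'\ge\frac12\det Dh$ and
\[\sigma(Dh')\ge(1-C\eta)\sigma(Dh),\qquad\|Dh'\|\le(1+C\eta)\|Dh\|+\lambda;\]
\item[b)] $\det Dh'\ge\dfrac{c\lambda\eta^6}{\sigma(Dh)}\det Dh$ on $K\setminus K_0$;
\item[c)] $h'$ is of class $C^2$ in $U'$, and $|D^2h'|\le\Lambda/d_{U'}$ there.
\end{itemize}
\end{lemma}
\begin{proof}
Write $d:=d_U$, $d':=d_{U'}$ and $\vartheta:=\eta/\Lambda$. Notice that
$\vartheta\ge\Lambda^{-3/2}$ and $\Lambda\ge\eta^{-2}$.
\begin{itemize}[leftmargin=*]
\item[{\em i)}] {\em Choice of the cubes.}
Translate the half-open dyadic cubes by $a\in\R^n$, and take the maximal ones whose
side $\ell$ satisfies $\ell\le\vartheta\inf_Qd$. They form a partition of $U$. If $x$
belongs to such a cube, maximality gives
$2\ell>\vartheta(d(x)-2\sqrt n\,\ell)\ge\vartheta d(x)/2$. Thus
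\begin{equation}\label{eq:side}
\vartheta d(x)/4<\ell\le\vartheta d(x),
\end{equation}
and $\ell$ is one of two powers of $2$ that do not depend on $a$. Let
$Q^*:=\{x\in Q:\dist(x,\partial Q)\ge\eta\ell\}$. If $a$ is uniformly distributed in
$[0,2^k]^n$ with $2^k\ge\sup d$, a given $x\in K$ lies in none of the $Q^*$ with
probability at most $4n\eta$. By Fubini's theorem we can fix $a$ so that
\[\mu\Big(K\setminus\bigcup Q^*\Big)\le4n\eta\,\mu(K).\]
Only finitely many cubes meet $K$. We modify $h$ in each of them, and nowhere else.
Fix such a cube $Q$, with center $x_Q$, and put $A:=Dh(x_Q)$. By \eqref{eq:hyp},
\begin{equation}\label{eq:freeze}
\|Dh-A\|\le C\eta\quad\text{on }Q.
\end{equation}

\item[{\em ii)}] {\em The stretching field.}
Let $V$ be the intersection of $U'$ with the open cube of center $x_Q$ and side
$2\ell$. For $x\in Q$, the ball $B(x,2d(x))$ contains both $V$ and $B(x,d'(x))$, and
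is not contained in $U$. By \eqref{eq:thin} and \eqref{eq:side},
\begin{equation}\label{eq:small}
|V|^{1/n}+d'(x)\le C\Lambda^{-4}d(x)\le C\Lambda^{-5/2}\ell.
\end{equation}
In particular $d_V=d'$ on $Q$. Let $v,\Sigma$ be given by Lemma~\ref{lemma:field} for
$V$, $K\cap\overline Q$ and $\tau:=\eta/\lambda$.

\item[{\em iii)}] {\em Choice of a rotation.}
Write $A=OP$, with $O\in SO(n)$ and $P$ symmetric and positive definite. Let $b$ be a
unit vector with $Pb=\sigma(A)b$. For $x\in K\cap Q$, the matrix $\Sigma(x)$ has a unit
eigenvector $e$ with eigenvalue at least $1/n$, so that
$\langle\Sigma(x)b',b'\rangle\ge\langle e,b'\rangle^2/n$ for all $b'$. The band
$\{|\langle e,b'\rangle|<\eta^3\}$ occupies a fraction at most $C\eta$ of the spherical
cap $\{|b'|=1,\ |b'-b|\le\eta^2\}$. By Fubini's theorem there is $b'$ in this cap such
that
\begin{equation}\label{eq:good}
\langle\Sigma(x)b',b'\rangle\ge\eta^6/n
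\end{equation}
for $x\in K\cap Q$ outside a set of $\mu$-measure at most $C\eta\,\mu(K\cap Q)$. We let
$K_0$ be the union of these exceptional sets and of $K\setminus\bigcup Q^*$.

Choose $R\in SO(n)$ with $Rb'=b$ and $\|R-\Id\|\le\eta^2$. The symmetric matrix
$P':=R^{T}PR$ has the same singular values as $A$, and $P'b'=\sigma(A)b'$.

\item[{\em iv)}] {\em Definition of $h'$.}
Take smooth functions $\zeta_1,\zeta_2$ with values in $[0,1]$ and compact support in
the interior of $Q$. We require that $\zeta_2=1$ on $Q^*$, that $\zeta_1=1$ near
$\supp\zeta_2$, and that $|D^k\zeta_i|\le C(\eta\ell)^{-k}$ for $k=1,2$. On $Q$ set
\begin{equation}\label{eq:hprime}
h'(x):=h(x)+\zeta_1(x)A(R-\Id)(x-x_Q)+\lambda\zeta_2(x)\,OR\,v(x).
\end{equation}

\item[{\em v)}] {\em Proof of a).}
Let $\Gamma$ be the differential of $\zeta_1(x)(R-\Id)(x-x_Q)$. Then
$\|\Gamma\|\le C\eta$, and $\Gamma=R-\Id$ on $\supp\zeta_2$. We have
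$\lambda\|Dv-\Sigma\|\le C\eta$ and, by \eqref{eq:small},
$\lambda|v||\nabla\zeta_2|\le C\Lambda^{-2}\le C\eta$. Together with \eqref{eq:freeze}
this gives $\|Dh'-A'\|\le C\eta$ on $Q$, where
\[A':=\begin{cases}OR\,(P'+\lambda\zeta_2\Sigma)&\text{on }\supp\zeta_2,\\
A(\Id+\Gamma)&\text{elsewhere.}\end{cases}\]
Adding a positive semidefinite matrix to $P'$ decreases none of its eigenvalues.
Hence, in both cases, $\det A'>0$, each singular value of $A'$ is at least $1-C\eta$
times the corresponding one of $A$, and $\|A'\|\le(1+C\eta)\|A\|+\lambda$. All these
singular values are at least $1/4$. An additive error of norm $C\eta$ therefore
changes them by factors $1\pm C\eta$, and preserves the sign of the determinant.
This proves a).

\item[{\em vi)}] {\em Proof of b).}
At a point of $(K\cap Q)\setminus K_0$ we have $\zeta_2=1$ and \eqref{eq:good} holds.
Since $\det(\Id+Y)\ge\tr Y$ for symmetric $Y\ge0$, and
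$P'^{-1}\ge b'\otimes b'/\sigma(A)$,
\[\det A'=\det(P'+\lambda\Sigma)\ge\lambda\,\tr(P'^{-1}\Sigma)\det P'
\ge\frac{\lambda\eta^6}{n\,\sigma(A)}\det A.\]
We pass from $A',A$ to $Dh',Dh$ as in Step {\em v)}.

\item[{\em vii)}] {\em Proof of c).}
Outside the selected cubes it is enough to recall that $d'\le d$. On $Q\cap U'$ the
second derivatives of the three terms of \eqref{eq:hprime} are bounded,
respectively, by
\[\frac{\Lambda}{d},\qquad\frac{C\Lambda}{\ell},\qquad
C\lambda\Big(\frac{|v|}{\eta^2\ell^2}+\frac1{\eta\ell}+\frac{\lambda}{\eta d'}\Big).\]
By \eqref{eq:small} their sum is at most $C(1+\eta\Lambda)/d'$, which is less than
$\Lambda/d'$ if $\eta_0$ is small.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:change}}
The next lemma is where the assumption $p>n$ enters the construction.
\begin{lemma}\label{lemma:half}
There are $\overline\eta\in\,]0,\frac12]$ and $M\ge1$, depending only on $n$ and $p$,
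with the following property. Let $0<\eta\le\overline\eta$, let $E$ be a bounded Borel
set with $|E|>0$, and let $\mu$ be a finite Borel measure on $E$. Then there is a
$C^1$ diffeomorphism $h$ of $\R^n$, equal to the identity outside an open set $U$,
such that
\begin{gather*}
\sigma(Dh)^{-1}\le1+M\eta\ \text{ on }\R^n,\qquad
\int_E\frac{\det Dh}{\sigma(Dh)^p}\,d\mu\le\frac12\mu(E),\\
|U|\le\eta^{-M}|E|,\qquad\dist(x,E)^n\le\eta^{-M}|E|\ \text{ for }x\in U.
\end{gather*}
\end{lemma}
\begin{proof}
Since $p>n$, we can fix a positive integer $m$ with
\begin{equation}\label{eq:m}
(m-7)p\ge mn+1.
\end{equation}
Set $J:=2mn+2$, $\lambda:=\eta^{-m}$ and $\Lambda:=(\lambda/\eta)^2$. Here $c,C$ depend
only on $n,p$, and $\eta$ is small in terms of them.
\begin{itemize}[leftmargin=*]
\item[{\em i)}] {\em Nested open sets.}
Choose a non-empty compact $K\subset E$ with $\mu(E\setminus K)\le\eta^{mn+1}\mu(E)$.
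Choose an open $U_J\supset K$, within distance $|E|^{1/n}$ of $K$, with
$|U_J|\le2|E|$. For $j=J-1,\dots,0$, let $U_j$ be the union of the open balls $B$ such
that $|U_{j+1}\cap B|>\Lambda^{-4n}|B|$. Then $U_{j+1}\subset U_j$, this pair satisfies
\eqref{eq:thin}, and $|U_j|\le5^n\Lambda^{4n}|U_{j+1}|$ by Vitali's covering lemma. Each
point of $U_j$ lies in a ball that is contained in $U_j$ and meets $U_{j+1}$. As
$\Lambda$ is a fixed power of $1/\eta$, the set $U:=U_0$ has the required properties
for a suitable $M$.

\item[{\em ii)}] {\em The $J$ stages.}
Start with $h_0:=\id$ and $k_0:=0$. Given $h_j$ and $k_j:K\to\mathbb N$, apply
Lemma~\ref{lemma:stage} to $h_j$, to $K\subset U_{j+1}\subset U_j$ and to the measure
$\mu_j:=\eta^{-k_j}\mu|_K$. Call $h_{j+1}$ the resulting map. We say that the stage
{\em fails} on the set $K_0$ given by the lemma, and we set $k_{j+1}:=k_j+1$ on that
set and $k_{j+1}:=k_j$ elsewhere. By a) and c), hypothesis \eqref{eq:hyp} persists,
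since for $j\le J$
\[\sigma(Dh_j)\ge(1-C\eta)^j\ge\tfrac12,\qquad\|Dh_j\|\le2(J+1)\lambda\le\Lambda.\]
The map $h:=h_J$ is a local diffeomorphism equal to the identity outside $U$. It is
proper, hence a covering of $\R^n$, hence a diffeomorphism. The bound on
$\sigma(Dh)^{-1}$ holds, and everywhere
\begin{equation}\label{eq:det}
\det Dh\le C\eta^{-mn}.
\end{equation}

\item[{\em iii)}] {\em Points with many failures are rare.}
We have $\mu_{j+1}(K)\le\mu_j(K)+\eta^{-1}\mu_j(K_0)\le C\mu_j(K)$. Thus
$\mu_J(K)\le C\mu(E)$, and $\mu(\{k_J>mn+1\})\le C\eta^{mn+2}\mu(E)$. By
\eqref{eq:det}, this set and $E\setminus K$ contribute at most $C\eta\,\mu(E)$ to the
integral in the statement.

\item[{\em iv)}] {\em At the other points all directions are stretched.}
Let $x\in K$ with $k_J(x)\le mn+1$, so that at least $mn+1$ stages do not fail at $x$.
Suppose that $\sigma(Dh_j(x))<\eta^7\lambda$ for every $j$. By b), each of these stages
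multiplies the determinant at $x$ by at least $c/\eta$. By a), each of the others
multiplies it by at least $1/2$. Hence $\det Dh(x)\ge c\,\eta^{-mn-1}$, which
contradicts \eqref{eq:det} for small $\eta$.

Therefore $\sigma(Dh_j(x))\ge\eta^7\lambda$ for some $j$, and
$\sigma(Dh(x))\ge\frac12\eta^{7-m}$ by a). From \eqref{eq:det} and \eqref{eq:m},
\[\frac{\det Dh(x)}{\sigma(Dh(x))^p}\le C\eta^{(m-7)p-mn}\le C\eta.\]
\end{itemize}
The integral is thus at most $C\eta\,\mu(E)\le\frac12\mu(E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}]
Let $\eta_j:=c_0/j^2$, where $0<c_0\le\overline\eta$ is so small that
$a_j:=\prod_{i=1}^j(1+M\eta_i)\le1+\varepsilon$ for all $j$. Put $a_0:=1$ and $w_0:=w$.
\begin{itemize}[leftmargin=*]
\item[{\em i)}] {\em Iteration.}
Given $w_j$, write $E_j:=\{w_j>a_j\}$ and $\mathcal I_j:=\int_{E_j}w_j^p\,dx$. For
$j\ge1$, apply Lemma~\ref{lemma:half} to $\eta_j$, $E_{j-1}$ and $\mu=w_{j-1}^p\,dx$,
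and set
\[f_j:=h^{-1},\qquad Z_j:=U,\qquad w_j:=(w_{j-1}\circ f_j)\,\|Df_j\|.\]
If $|E_{j-1}|=0$ we take $h=\id$ and $U=\emptyset$. Since $\|Df_j\|\le1+M\eta_j$, we have
\begin{equation}\label{eq:incl}
E_j\subset h(E_{j-1})\subset E_{j-1}\cup Z_j.
\end{equation}
A change of variables gives
\[\mathcal I_j\le\int_{E_{j-1}}w_{j-1}^p\,\frac{\det Dh}{\sigma(Dh)^p}\,dx
\le\frac12\mathcal I_{j-1}.\]
Hence $|E_j|\le\mathcal I_j\le2^{-j}\mathcal I$ and
$|Z_j|\le\beta_j:=\eta_j^{-M}2^{1-j}\mathcal I$. Notice that
$\sum_j\beta_j\le C\mathcal I$ and $\sum_j\beta_j^{1/n}\le C\mathcal I^{1/n}$.

\item[{\em ii)}] {\em The limit, and Claim 2.}
The diffeomorphism $\psi_j:=f_1\circ\dots\circ f_j$ preserves the orientation, is
$(1+\varepsilon)$-Lipschitz and satisfies $w(\psi_j)\|D\psi_j\|\le w_j$. The map
$f_j-\id$ is $(2+\varepsilon)$-Lipschitz and vanishes outside $Z_j$, so
\[\|f_j^{-1}-\id\|_\infty=\|f_j-\id\|_\infty\le C\beta_j^{1/n}.\]
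Therefore $\psi_j=\psi_{j-1}\circ f_j$ and $\psi_j^{-1}=f_j^{-1}\circ\psi_{j-1}^{-1}$
both converge uniformly. Their limits are a $(1+\varepsilon)$-Lipschitz homeomorphism
$\psi$ and its inverse. Claim 2 holds with $Z:=\bigcup_jZ_j$. The bound on the
distance follows from \eqref{eq:incl}, since $Z_j$ lies within $\beta_j^{1/n}$ of
$E_{j-1}$.

\item[{\em iii)}] {\em Claim 1.}
On $Y_j:=\R^n\setminus\bigcup_{i>j}Z_i$ we have $\psi=\psi_j$, and so $D\psi=D\psi_j$
a.e. The two inequalities thus hold a.e.\ on $Y_j\setminus E_j$, and the preimage of a
null set meets $Y_j$ in a null set. The measure of the complement of
$Y_j\setminus E_j$ tends to $0$, which proves the claim.

\item[{\em iv)}] {\em Claim 3.}
Let $\|\nabla u\|\le c_1w$ and let $\mathcal O'$ be open with
$\mathcal O'\Subset\psi^{-1}(\mathcal O)$. For large $j$, the maps $u\circ\psi_j$ belong
to $W^{1,p}(\mathcal O';\R^N)$, and they converge uniformly to $u\circ\psi$. Their
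gradients are bounded by $c_1(1+\varepsilon)$ outside $E_j$, and have $L^p$ norm at
most $c_1\mathcal I_j^{1/p}$ on $E_j$. Passing to the weak limit,
$\|\nabla(u\circ\psi)\|\le c_1(1+\varepsilon)$. The chain rule holds a.e.\ on each
$Y_j$, where $u\circ\psi=u\circ\psi_j$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sect:proofgap}
{\em I) Proof of Claim 2.} We may assume that $\theta\le2$.
\begin{itemize}[leftmargin=*]
\item[{\em i)}] {\em A collar.}
We use the standard collar of a Lipschitz domain (see \cite{HMT} for transversal
fields). There is a smooth, compactly supported field $X$, transversal to
$\partial\Omega$ and pointing outwards. Let $\Phi_t$ be its flow. For some $t_0>0$, the
map $(z,s)\mapsto\Phi_s(z)$ is bi-Lipschitz from $\partial\Omega\times[0,t_0]$ onto
$\Phi_{t_0}(\Om)\setminus\Omega$, and $\Om\subset\Phi_t(\Omega)$ for $t>0$.

Define $\pi:=\id$ on $\Om$ and $\pi(\Phi_s(z)):=z$ on the collar, and set
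$c_\Omega:=2\Lip(\pi)$. The map $\overline u:=u\circ\pi$ belongs to
$W^{1,p}(\Phi_{t_0}(\Omega);\R^N)$. Outside $\Omega$ it takes values in
$\phi(\partial\Omega)$, and $\|\nabla\overline u\|\le\frac12c_\Omega\Lip(\phi)$.

These facts are unaffected if we change $X$ on a compact subset of $\Omega$. We may
thus assume that $X(x)=-x$ near the compact set $\Omega_0:=\Omega\setminus\mathcal N$.
There is then $\varrho>0$ such that, for small $t>0$,
\begin{equation}\label{eq:flow}
e^t\|D\Phi_t\|\le\theta\ \text{ on }\R^n,\qquad
D\Phi_t(x)=e^{-t}\Id\ \text{ if }\dist(\Phi_t(x),\Omega_0)<\varrho.
\end{equation}

\item[{\em ii)}] {\em The reparametrization.}
Let $\Theta:=1$ on $\Omega_0$ and $\Theta:=\theta$ on $\Omega\cap\mathcal N$. By (L$_u$),
\[G:=L(\cdot,u,\Theta\nabla u)+\|\Theta\nabla u\|^p\in L^1(\Omega).\]
Fix a small $t>0$. For $\lambda\ge1$, apply Theorem~\ref{thm:change} with
$1+\varepsilon=e^t$ to a finite Borel representative of the weight
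$w:=\max\{1,G^{1/p}/\lambda\}$, extended by $1$ outside $\Omega$. We obtain $\psi$ and
$Z$, with
\begin{equation}\label{eq:tail}
\lambda^p|Z|\le C(n,p,t)\int_{\{G>\lambda^p\}}G\,dx\to0\quad\text{as }\lambda\to+\infty.
\end{equation}
For large $\lambda$ we have $|\psi-\id|<\varrho$ and $Z\subset\Phi_t(\Omega)$, so that
$\psi$ maps $\Phi_t(\Om)$ onto itself. Then $\chi:=\pi\circ\psi\circ\Phi_t$ is a
Lipschitz map of $\Om$ into itself that fixes $\partial\Omega$ pointwise. By Claim 3
of Theorem~\ref{thm:change}, the map
\[v:=u\circ\chi=\overline u\circ\psi\circ\Phi_t\]
is Lipschitz on $\Om$.

\item[{\em iii)}] {\em There is $C$, independent of $\lambda$, such that}
\begin{equation}\label{eq:point}
L(x,v,\nabla v)+\|\nabla v\|^p\le C\lambda^p\quad\text{a.e.\ in }\Omega.
\end{equation}
Indeed, put $z:=\psi(\Phi_t(x))$ and $A:=D\psi(\Phi_t(x))D\Phi_t(x)$. For a.e.\ $x$,
\[\nabla v(x)=\nabla\overline u(z)A,\qquad\det A>0,\qquad
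w(z)\|A\|\le e^t\|D\Phi_t(x)\|\le2.\]
If $z\notin\Omega$, then (B$_\phi$) applies. If $z\in\Omega$, then
$A/\Theta(z)\in\mathcal A$ by \eqref{eq:flow}, and $\|A\|^pG(z)\le(2\lambda)^p$. We apply
(Iso) to this matrix, with $\xi=\Theta(z)\nabla u(z)$ and $K=u(\Om)$, and obtain
\eqref{eq:point}.

\item[{\em iv)}] {\em The limit $\lambda\to+\infty$.}
Outside $\Phi_t^{-1}(Z)$ the map $v$ agrees with $u_t:=\overline u\circ\Phi_t$, and the
two gradients agree a.e.\ there. By \eqref{eq:tail} and \eqref{eq:point},
\[v\to u_t\ \text{ in }W^{1,p}(\Omega;\R^N),\qquad
\limsup_{\lambda\to+\infty}F(v)\le F(u_t).\]

\item[{\em v)}] {\em The limit $t\to0$.}
Since $\Phi_t\to\id$ in $C^1$, we have $u_t\to u$ in $W^{1,p}(\Omega;\R^N)$. By
(B$_\phi$), the energy of $u_t$ on $\Omega\setminus\Phi_{-t}(\Omega)$ tends to $0$. With
$A_t(z):=D\Phi_t(\Phi_{-t}(z))$, the remaining energy is
\[\int_{\Omega\cap\Phi_t(\Omega)}L\big(\Phi_{-t}(z),u(z),\nabla u(z)A_t(z)\big)
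\det D\Phi_{-t}(z)\,dz.\]
Here $A_t/\Theta\in\mathcal A$ and $A_t\to\Id$. By (Iso) the integrand is at most
$C(G+1)$. By (Usc), with $\xi=\Theta\nabla u$ and $r=1/\Theta$, its upper limit is at
most $L(z,u,\nabla u)$ a.e. Fatou's lemma gives $\limsup_{t\to0}F(u_t)\le F(u)$. A
diagonal sequence satisfies \eqref{eq:nogap}.
\end{itemize}

\noindent{\em II) Proof of Claim 1.} Take $\Phi_t(x):=e^{-t}x$ and $\Theta\equiv1$.
For large $\lambda$, $\psi$ maps the compact set $e^{-t}\Om$ into $\Omega$, so no
collar is needed. The map $\chi:=\psi\circ\Phi_t$ is injective and $1$-Lipschitz, and
the estimates of Steps {\em ii)--v)} apply with $\overline u=u$.

\medskip
\noindent{\em III) Proof of Claim 3.} Since $L$ does not depend on $y$, we may assume
that $0\in\mathcal S$. Take the collar of Step {\em i)}, and choose $\alpha>0$ with
$e^t\|D\Phi_t\|\le e^{\alpha t}$ for $t\ge0$. This time we extend $u$ by
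$\overline u(\Phi_s(z)):=e^{\alpha s}\phi(z)$. With $\Theta\equiv1$ and $\psi$ as in
Step {\em ii)}, set
\[v:=e^{-\alpha t}\,\overline u\circ\psi\circ\Phi_t,\qquad
u_t:=e^{-\alpha t}\,\overline u\circ\Phi_t.\]
Then $v=\phi$ on $\partial\Omega$, and $v(\Om)\subset\mathcal S$ by convexity. The
matrices $e^{-\alpha t}A$ and $e^{-\alpha t}A_t$ belong to $\mathcal A$, and they
replace $A$ and $A_t$ in Steps {\em iii)--v)}. The gradient of $\overline u$ is bounded
on the collar, so the continuity of $L$ replaces (B$_\phi$).\qed

\subsection{Proof of Theorem~\ref{thm:lsc}}
\begin{itemize}[leftmargin=*]
\item[{\em i)}] {\em Reduction to Jensen's inequality.}
We use the following facts on gradient Young measures \cite{KP,FMP}. Let
$u_k\rightharpoonup u$ in $W^{1,p}$. Along a subsequence that realizes
$\liminf_kF(u_k)$, the gradients generate a Young measure $(\nu_x)_x$, and
\[\liminf_{k\to+\infty}F(u_k)\ge\int_\Omega\int L(x,u(x),\xi)\,d\nu_x(\xi)\,dx.\]
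For a.e.\ $x$, the probability measure $\nu:=\nu_x$ has a finite $p$-th moment and
barycenter $\xi_0:=\nabla u(x)$. Moreover there are maps
$g_j\in W^{1,p}_{\rm loc}(\R^n;\R^N)$, equal to $z\mapsto\xi_0z$ outside a ball $B$ of
measure $1$, such that
\begin{equation}\label{eq:young}
\int_Bf(\nabla g_j)\,dz\to\int f\,d\nu
\end{equation}
for every continuous $f$ with $|f|\le C(1+\|\xi\|^p)$. It is therefore enough to prove
that $W(\xi_0)\le\int W\,d\nu$ for $W:=L(x,u(x),\cdot)$. We may assume that
$H:=W+\|\cdot\|^p$ is $\nu$-integrable.

\item[{\em ii)}] {\em Reparametrization of $g_j$.}
Fix $0<r<1$ and $\lambda\ge1$ with $\lambda^p>H(\xi_0)$, and let
\[\gamma(\xi):=\min\big\{H(\xi)^{1/p}/\lambda,\ \|\xi\|\big\}\ \ge\ \|\xi\|/\lambda.\]
Apply Theorem~\ref{thm:change} with $1+\varepsilon=1/r$ to the weight
$\max\{1,\gamma(\nabla g_j)\}$, which equals $1$ outside $B$. We obtain $\psi_j$ and a
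bounded set $Z_j$. The function $(2\gamma^p-1)^+$ is admissible in \eqref{eq:young}
and exceeds $\gamma^p$ on $\{\gamma>1\}$. Hence
\begin{equation}\label{eq:Zj}
\limsup_{j\to+\infty}\lambda^p|Z_j|\le C(n,p,r)\int(2H-\lambda^p)^+\,d\nu.
\end{equation}
The map $v_j:=r\,g_j\circ\psi_j$ is Lipschitz, and equals $r\xi_0z$ outside
$B\cup Z_j$. Almost everywhere its gradient has the form $\xi A$, with
$A\in\mathcal A$ and $\gamma(\xi)\|A\|\le1$. Thus either $\|A\|^pH(\xi)\le\lambda^p$ or
$\|\xi A\|\le1$. By (Iso) and the continuity of $W$,
\[W(\nabla v_j)\le C_0\lambda^p\quad\text{a.e.},\]
where $C_0$ depends only on $W$ and $p$.

\item[{\em iii)}] {\em Conclusion.}
By quasiconvexity, and since $\nabla v_j=r\nabla g_j$ a.e.\ outside $Z_j$,
\[W(r\xi_0)\le\int_{B\cup Z_j}W(\nabla v_j)\,dz
\le\int_B\min\{W(r\nabla g_j),C_0\lambda^p\}\,dz+C_0\lambda^p|Z_j|.\]
Let $j\to+\infty$, using \eqref{eq:young} and \eqref{eq:Zj}, and then
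$\lambda\to+\infty$. We obtain $W(r\xi_0)\le\int W(r\xi)\,d\nu(\xi)$. Since
$W(r\xi)\le\kappa(H(\xi)+1)$, dominated convergence allows us to let $r\to1$.\qed
\end{itemize}

\section{Examples}\label{sect:examples}
Here $\Omega$ is the unit ball. When $N=n+1$, we denote by $\xi'$ the first $n$ rows
of $\xi$.
\begin{example}[The assumption $p>n$]
Following \cite{HS}, let
\[a(s):=\frac{\sin(\log\log(e/s))}{1+\log\log(e/s)},\qquad a(0):=0.\]
This function is continuous on $[0,1]$ and has infinite variation, while
$u(x):=(x,a(|x|))$ belongs to $W^{1,n}$. Take $1\le p\le n$, $L=\|\xi\|^p$,
$\mathcal S=u(\Om)$ and $\phi=u|_{\partial\Omega}$. All the other hypotheses of Claim 2
of Theorem~\ref{thm:gap} hold.

A Lipschitz competitor would have the form $(f,a(|f|))$, with $f=\id$ on
$\partial\Omega$. By Brouwer's theorem $f$ vanishes at some point. On a segment from
that point to $\partial\Omega$, $|f|$ runs from $0$ to $1$, so that $a(|f|)$ has infinite
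variation. Hence there is no Lipschitz competitor.

Theorem~\ref{thm:lsc} fails for $p<n=N$. Indeed $|\det\xi|$ is quasiconvex and
satisfies (Iso), but its integral is not weakly lower semicontinuous on $W^{1,p}$
\cite{BM}.
\end{example}

In the next two examples $p>n$ and
\[u(x):=(x,|x|^\beta),\quad1-\tfrac np<\beta<1,\qquad
\mathcal S:=u(\Om),\qquad\phi:=u|_{\partial\Omega}.\]
The map $u$ belongs to $W^{1,p}$ and is not Lipschitz.

\begin{example}[Radial convexity is not sufficient]
Let $L(\xi):=0$ if $\xi'=r\Id$ for some $r\in[0,1]$, and $L(\xi):=+\infty$ otherwise.
This Lagrangian is convex, and it satisfies the Structure Assumptions when $A$ is
restricted to the multiples of $\Id$. We have $F(u)=0$. An admissible map of finite
energy has the form $(rx+b,|rx+b|^\beta)$. If it is close to $u$, then $r>0$ and
$rx+b$ vanishes in $\Omega$, so that it is not Lipschitz. Thus there is a gap at $u$
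for $(\mathcal P^{\mathcal S})$.
\end{example}

\begin{example}[Free and prescribed boundary values]
This is an analogue of Alberti's example in \cite{M}. Let $L(y,\xi):=0$ if
$\|\xi'\|\le1$ or $y\in\phi(\partial\Omega)$, and $L(y,\xi):=+\infty$ otherwise. Then
(Iso), (Usc) and (B$_\phi$) hold, $F(u)=0$, and (L$_u$) fails. By Claim 1 of
Theorem~\ref{thm:gap}, there is no gap at $u$ for $(\mathcal P^{\mathcal S})$.

Suppose that $(f,|f|^\beta)$ is a Lipschitz competitor of finite energy for
$(\mathcal P^{\mathcal S}_\phi)$. Then $f$ maps $\Om$ onto itself, and $\|Df\|\le1$
a.e.\ on $f^{-1}(\Omega)$. The area formula gives $|f^{-1}(\Omega)|\ge|\Omega|$, so $f$
is $1$-Lipschitz. As it fixes the end points of every chord, $f=\id$. This is
impossible, since $u$ is not Lipschitz. The Lavrentiev phenomenon therefore occurs
for $(\mathcal P^{\mathcal S}_\phi)$, and (L$_u$) cannot be omitted.
\end{example}

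\section{Further developments and questions}
\begin{remark}\phantom{A}
\begin{enumerate}
\item Theorem~\ref{thm:change} also yields a truncation of the kind proved by
M\"uller \cite{Mu} for convex sets. Let $\mathcal K\subset\M$ be compact and
non-empty, with $\mathcal KA\subset\mathcal K$ for all $A\in\mathcal A$. Let
$0<\varepsilon\le1$ and $u\in W^{1,p}_{\rm loc}(\R^n;\R^N)$, with
$E:=\{\dist(\nabla u,\mathcal K)>\varepsilon\}$ bounded. Take
$w:=\|\nabla u\|/\varepsilon$ on $E$ and $w:=1$ elsewhere. Then
$\dist(\nabla(u\circ\psi),\mathcal K)\le C_{\mathcal K}\,\varepsilon$ a.e., and
$u\circ\psi=u$ outside a set of measure at most
$C(n,p,\varepsilon,\mathcal K)\int_E\dist(\nabla u,\mathcal K)^p\,dx$. The set
$\mathcal K$ need not be convex.
\item For isotropic, rank-one convex integrands, Condition (Rad) pays for the volume
created by the change of variables. We do not know whether it can be removed.
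\item Condition (Iso) excludes the stored energies that tend to $+\infty$ as
$\det\xi\to0^+$, since $\psi$ makes determinants smaller. Is there a version of the
construction that applies to them?
\item Does Theorem~\ref{thm:change} have a counterpart for weights that belong
locally to the Lorentz space $L^{n,1}$? For $n=1$ this space is $L^1$, which is the
setting of \cite{M}.
\end{enumerate}
\end{remark}

\end{document}
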